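\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\prox}{\mathfrak{m}}

\title{Identifying Model Performance When Many Sparse Shifts Accumulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed classifier often has to be evaluated on new data for which no labels exist. Chen, Zaharia and Zou showed that this is possible under sparse joint shift (SJS), in which the label and $m$ of the $d$ features shift, provided a linear independence condition holds. That condition is only sufficient, and it fails once half of the features have shifted. We study compound SJS, in which $T$ sparse shifts on unknown feature sets are composed, mixed, or combined by any semialgebraic rule. We give an exact identifiability criterion for continuous features and a broad class of source posteriors, which includes polynomial and Gaussian-kernel logistic models and tanh, sigmoid and GELU networks of any depth. On a bounded feature domain, all targets are identifiable if and only if no pairwise log-odds of the source is a sum of $2T$ functions of $m$ features each. In particular, one interaction among $m+1$ features for each pair of labels gives identifiability after any number of shifts, even if every feature has shifted. The shifts need not be smooth or generic. We also prove a H\"older stability inequality and a finite-sample guarantee for performance estimation.
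\end{abstract}

\section{Introduction}

The data that reach a machine learning (ML) model change after deployment, and their labels arrive late or never. The model's current accuracy can then be inferred only under an assumption that ties the new data to the old.

Chen, Zaharia and Zou~\cite{CZZ} proposed such an assumption, sparse joint shift (SJS). The joint law of the label and of a set $I$ of at most $m$ features may change, while the conditional law of the other features is preserved. Their main theorem identifies the target distribution if, for every competing set $J$ of at most $m$ features, the classes remain linearly independent given the features in $I\cup J$.

This leaves two problems open. First, the condition is not necessary, so it does not tell us which sources permit identification. Second, it relies on features that have not shifted, and repeated shifts use these up. A sequence of $T$ sparse shifts must be treated as one shift of up to $Tm$ features, so the theorem can cover all such sequences only if $2Tm<d$.

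We solve both problems for continuous features and \emph{regular} source logits, a class that contains all networks with meromorphic activations. The answer depends on how the features interact in the source log-odds. Let $\tau_m$ be the least number of functions of $m$ features whose sum is the log-odds of some pair of labels. The exact condition for identifiability is
\[
2T<\tau_m .
\]
The number $\tau_m$ is at most $\lceil d/m\rceil$ for linear logits. It can be of order $d^2/m^2$ for Gaussian classes, and it is infinite for Gaussian-kernel logistic models whenever $m<d$.

\paragraph{When sparse shifts accumulate: a motivating example.}
A lender monitors a default predictor. In one month a campaign changes the joint law of income and default. In the next, a rate increase changes the joint law of debt and default. Each event is an SJS, but after a few years every feature has been affected, and nobody has recorded which events took place. Our results say when today's unlabeled data still determine the predictor's accuracy.

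\medskip
\noindent\textbf{Our contributions} are as follows.
\begin{enumerate}
\item We define compound SJS and give a necessary and sufficient condition for its identifiability over regular sources (Theorem~\ref{thm:main}). For these sources the condition is strictly weaker than the earlier ones, already for a single shift (Proposition~\ref{prop:compare}).
\item We show that any source with continuous features and positive posteriors, however rough, identifies any number of shifts after an arbitrarily small perturbation with $L$ parameters, where $L$ is the number of labels (Theorem~\ref{thm:rough}).
\item We prove that identification is H\"older stable, uniformly over measurable shifts (Theorem~\ref{thm:stable}), and we derive a finite-sample bound (Theorem~\ref{thm:sample}).
\end{enumerate}

\paragraph{Related Work.}
\textbf{Sparse joint shift:}
SJS extends label shift~\cite{Lipton}. The closest results to ours are Theorem~1 of~\cite{CZZ} and Theorem~4.7 of Tasche~\cite{Tasche}. The latter treats general sub-$\sigma$-algebras through a rank condition on a conditional confusion matrix. Both theorems condition on everything that shifts under either of two competing explanations. Later work develops related models and estimators~\cite{TM,EPA,TascheFJS}. We know of no earlier identifiability theorem for an unbounded number of nonparametric sparse shifts.

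\textbf{Exponential tilts and selection models:}
Maity et al.~\cite{Maity} identify finite-dimensional, label-dependent tilts from regions in which only one class occurs. They also observe that identification can fail when one class can be tilted into another, and our converse uses this label-switching idea. Cheng et al.~\cite{Cheng} identify linear tilts of known features by using the other features as instruments. Identification through functional form, without an instrument, appears in work on nonignorable missing data~\cite{Miao,Beppu}. Our shifts are infinite-dimensional, all classes overlap everywhere, and no instrument need exist.

\textbf{Mathematical tools:}
Counting parameters to rule out superpositions of functions of fewer variables goes back to Hilbert and Ostrowski~\cite{Ostrowski}. We count on random grids, which we find inside sets of positive measure by the convexity argument of Erd\H{o}s~\cite{Erdos}. We also use Borel's theorem on sums of exponentials~\cite{Borel}, whose local forms are classical (see~\cite{Green}). The continuation of networks outside a countable set is due to Fefferman~\cite{Fefferman} and was developed by Vla\v{c}i\'c and B\"olcskei~\cite{VB}. Our estimator is a minimum distance estimator in the sense of Yatracos~\cite{Yatracos}.

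\section{Preliminaries and Problem Statement}

\paragraph{Prediction tasks and weights.}
Features are $x\in\R^d$ and labels are $y\in[L]$, with $L\ge2$. The source has a Lebesgue feature density $p_s(x)$ and positive posteriors:
\[
p_s(x,y)=p_s(x)\,\eta_y(x),\qquad \eta_y(x)=\frac{e^{q_y(x)}}{\sum_{y'}e^{q_{y'}(x)}} .
\]
We call $q_1,\dots,q_L$ the logits and $q_y-q_{y'}$ the log-odds. No smoothness of $p_s(x)$ is assumed. As in~\cite{CZZ,Tasche}, every target is absolutely continuous with respect to the source, so that $p_t=w^*p_s$ for a weight $w^*(x,y)\ge0$. The pair $(p_s,p_t)$ is under $m$-SJS exactly when $w^*$ can be taken to depend only on $(x_I,y)$ for some $|I|\le m$~\cite{Tasche}. All functions are Borel, and equalities of densities hold almost everywhere.

\paragraph{Regular sources.}
A real analytic function $g:\R^n\to\R$ is \emph{regular} if, for all $a,b\in\R^n$, the function $z\mapsto g(a+zb)$ extends holomorphically to $\CC\setminus E$ for some closed countable set $E\subset\CC$ disjoint from $\R$. A source is regular if it has regular logits.

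Every function computed from the coordinates by sums, products and meromorphic activations, without meeting a pole at a real input, is regular (Lemma~\ref{lem:closure}). Examples are polynomials, finite Gaussian-kernel expansions, and networks of any size with tanh, sigmoid, SiLU, GELU or sine activations.

\paragraph{Problem statement.}
We observe labeled source data and unlabeled target data. For a classifier $f$ and a loss $\ell\in[0,1]$, we want the performance shift
\[
\Delta=\E_t[\ell(f(x),y)]-\E_s[\ell(f(x),y)]=\E_s[(w^*-1)\,\ell(f(x),y)].
\]
We therefore ask when $p_s(x,y)$ and $p_t(x)$ determine $w^*$, and how stably they do so.

\section{Compound SJS: Identification after Many Sparse Shifts}

SJS is not closed under repetition or mixing, so we enlarge it. Recall that a map is \emph{semialgebraic} if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Such a map need not be continuous.

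\begin{definition}[Compound SJS]
A \emph{template} consists of a list $\cI=(I_1,\dots,I_T)$ of subsets of $[d]$ and a semialgebraic map $\Psi:(\R^K)^T\to\R^L$, where $T,K\ge1$. Its \emph{instances} are the functions
\begin{equation}\label{eq:instance}
w(x,y)=\Psi_y\big(a_1(x_{I_1}),\dots,a_T(x_{I_T})\big),
\end{equation}
where the \emph{inner functions} $a_j$ are arbitrary Borel maps into $\R^K$. The pair $(p_s,p_t)$ is under \emph{$(T,m)$-SJS} if $w^*$ is an instance of a template with $T$ sets of size at most $m$. It is under \emph{$(\infty,m)$-SJS} if this holds for some finite $T$.
\end{definition}

The case $T=1$ is exactly $m$-SJS. A sequence of $T$ sparse shifts has weight $\prod_j w_j(x_{I_j},y)$, and a mixture of $T$ differently shifted populations has weight $\sum_j\pi_jw_j(x_{I_j},y)$. Both are instances. So are shifts with a different feature set for each label, and selection of samples with probability $1/(1+\prod_je^{-g_j(x_{I_j},y)})$. The map $\Psi$ may also be any decision tree or ReLU network.

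\subsection{When is compound SJS identifiable?}

\begin{definition}[Identifiable]
Let $T\in\{1,2,\dots,\infty\}$. A pair $(p_s,p_t)$ under $(T,m)$-SJS is \emph{identifiable} if $p_t$ is the only distribution $p_a$ such that $(p_s,p_a)$ is under $(T,m)$-SJS and $p_a(x)=p_t(x)$.
\end{definition}

The competitor $p_a$ may use different feature sets, different inner functions and a different map $\Psi$. For $T=1$ this is the notion of~\cite{CZZ}. Write $\partial_S=\prod_{j\in S}\partial/\partial x_j$.

\begin{definition}[Interactions and covers]
A nonempty set $S\subseteq[d]$ is an \emph{interaction} of the labels $(y,y')$ if $\partial_S(q_y-q_{y'})\not\equiv0$. A list of sets \emph{covers} $(y,y')$ if every interaction of $(y,y')$ is contained in one of its members. The \emph{cover number} $\tau_m$ is the least number of sets of size at most $m$ that cover some pair $y\ne y'$. If no such cover exists, $\tau_m=\infty$.
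\end{definition}

A nonempty list $\cH$ covers $(y,y')$ exactly when $q_y-q_{y'}=\sum_{I\in\cH}h_I(x_I)$ for some smooth functions $h_I$ (Lemma~\ref{lem:anova}). Being covered by $\cH$ is an equivalence relation on labels, and we call its classes the \emph{$\cH$-classes}.

\begin{theorem}\label{thm:main}
Let the source be regular and let $1\le m\le d$.
\begin{enumerate}
\item[(i)] Let $T$ be finite. If $2T<\tau_m$, then every pair $(p_s,p_t)$ under $(T,m)$-SJS is identifiable. If $p_s(x)$ has bounded support, the converse also holds.
\item[(ii)] A pair under $(\infty,m)$-SJS is identifiable if and only if, for every $y$ with $p_t(y)>0$ and every $y'\ne y$, the labels $(y,y')$ have an interaction of size greater than $m$.
\item[(iii)] Let the weights of $p_t$ and $p_a$ be instances of templates with lists $\cI$ and $\cJ$, and let $p_t(x)=p_a(x)$. Then for every $(\cI\cup\cJ)$-class $Y$,
\[
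\sum_{y\in Y}p_t(x,y)=\sum_{y\in Y}p_a(x,y).
\]
\item[(iv)] Let $p_s(x)$ have bounded support, and let $\cI,\cJ$ be nonempty lists that together cover a pair $y\ne y'$. Then successive sparse joint shifts along $\cI$ and along $\cJ$ can produce targets $p_t$ and $p_a$ with $p_t(x)=p_a(x)$, $p_t(y)=1$ and $p_a(y')=1$.
\end{enumerate}
\end{theorem}

Parts (iii) and (iv) describe what happens on each side of the threshold. Mass can be confused only between labels whose log-odds is covered, so there is no hidden obstruction involving three or more labels. When a pair is covered, the failure can be total: the same unlabeled data are consistent with accuracy $1$ and with accuracy $0$ for the classifier that always predicts $y$.

The idea behind (iii) is as follows. Two explanations of the same feature density give a linear relation among the $e^{q_y(x)}$ wherever they differ. Take an uncovered interaction $S$ of size $k$, and evaluate this relation on a grid of $N^k$ points in the coordinates $S$. Each inner function misses a coordinate of $S$, so together they supply only $O(N^{k-1})$ free numbers. Regularity makes the $N^k$ constraints independent, which is a contradiction for large $N$. All proofs are in Appendix~\ref{app:proofs}.

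The shifts also need not be aligned with the coordinates.

\begin{corollary}\label{cor:directions}
Let the source be regular. Suppose that $\partial_{v_1}\cdots\partial_{v_k}(q_y-q_{y'})\not\equiv0$ for all $y\ne y'$, all $k\ge1$ and all nonzero directions $v_1,\dots,v_k\in\R^d$. Consider weights of the form~\eqref{eq:instance} with each $x_{I_j}$ replaced by $U_jx$, where $T$ is arbitrary and the $U_j$ are arbitrary matrices of rank less than $d$. Two targets with such weights and the same feature density are equal.
\end{corollary}

\subsection{How does the criterion relate to earlier conditions?}

Fix two competing sets $I$ and $J$. The condition of~\cite{CZZ} asks that, for each value of $x_{I\cup J}$, the $L$ functions $x_{(I\cup J)^c}\mapsto p_s(x,y)$ be linearly independent. The condition of~\cite{Tasche} asks that the matrix $(\E_s[g_i(x)\mid x_{I\cup J},y])_{i,y}$ have rank $L$ almost surely, for some nonnegative statistics $g_1,\dots,g_L$.

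\begin{proposition}\label{prop:compare}
\begin{enumerate}
\item[(i)] For a regular source, either condition implies that $(I,J)$ covers no pair of distinct labels.
\item[(ii)] Both conditions fail whenever $I\cup J=[d]$. Yet for every $d\ge2$ there are regular sources with $\tau_{d-1}=\infty$.
\item[(iii)] Theorem~\ref{thm:main} becomes false if ``regular'' is replaced by ``real analytic'', even for $d=L=2$ and $T=m=1$.
\end{enumerate}
\end{proposition}

Thus, on regular sources, Theorem~\ref{thm:main} strictly extends both earlier criteria for SJS. Part (iii) shows that an assumption beyond analyticity is needed for the exact criterion. Identifiability after arbitrarily many shifts is nevertheless typical without any smoothness.

\begin{theorem}\label{thm:rough}
Let $d\ge2$ and let the logits $q_y$ be arbitrary Borel functions. For $\lambda\in\R^L$, let $p_s^\lambda$ be the source with feature density $p_s(x)$ and logits $q_y(x)+\lambda_y\,x_1x_2\cdots x_d$. For Lebesgue-almost every $\lambda$, every pair $(p_s^\lambda,p_t)$ under $(\infty,d-1)$-SJS is identifiable.
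\end{theorem}

The exceptional set of $\lambda$ does not depend on the target, the number of shifts or the template.

\section{Shift Estimation under Compound SJS}

\subsection{Stability of density matching}

With finite samples, feature densities can be matched only approximately. We therefore need a quantitative form of Theorem~\ref{thm:main}. For a weight $w$, not necessarily normalized, write $p_w(x)=\sum_yw(x,y)p_s(x,y)$.

\begin{theorem}\label{thm:stable}
Let the source be regular, with features in a cube $\Omega$. Fix two templates whose lists together cover no pair of distinct labels. There are constants $C$ and $\alpha\in(0,1)$, depending only on the logits, $\Omega$ and the templates, with the following property. If $w$ and $w'$ are nonnegative, $p_s$-integrable instances of the two templates and $p_w\le M$ for some $M\ge1$, then
\[
\E_s|w-w'|\le CM\max(\varepsilon,\varepsilon^{\alpha}),\qquad\text{where }\varepsilon=\|p_w-p_{w'}\|_{L^1}.
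\]
No single exponent $\alpha>0$ works for all regular sources, even for $d=L=2$ and $T=m=1$.
\end{theorem}

The constants are uniform over all Borel inner functions, and the competitor $w'$ may be unbounded. The left side bounds the difference between the performance shifts implied by $w$ and $w'$, for every classifier at once.

\subsection{A density matcher and its finite-sample error}

Let $\cW$ be a finite set of candidate weights. Let $\hat\eta$ be an estimate of the source posterior, fitted on separate source data and treated as fixed. Let $\hat\E_s$ and $\hat\E_t$ denote averages over $n_s$ labeled source samples and $n_t$ unlabeled target samples, each drawn i.i.d. For $u,v\in\cW$ put
\[
A_{u,v}=\Big\{x:\ \sum_y\big(u(x,y)-v(x,y)\big)\hat\eta_y(x)>0\Big\}.
\]
We match the feature distributions on these sets and then reweight the source loss as in~\cite{CZZ}:
\begin{equation}\label{eq:estimator}
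\hat w\in\arg\min_{w\in\cW}\ \max_{u,v\in\cW}\big|\hat\E_s[w\one_{A_{u,v}}]-\hat\E_t[\one_{A_{u,v}}]\big|,
\qquad
\hat\Delta=\hat\E_s[(\hat w-1)\,\ell(f(x),y)].
\end{equation}

\begin{theorem}\label{thm:sample}
Let the source be regular, with features in a cube $\Omega$ and $p_s(x)\le M$, where $M\ge1$. Let $2T<\tau_m$, and fix finitely many templates, each with $T$ sets of size at most $m$. Suppose that $w^*$ and all members of $\cW$ are $[0,M]$-valued instances of these templates. For $\delta\in(0,1)$ and $n=\min(n_s,n_t)$, set
\[
\epsilon_{\cW}=\min_{w\in\cW}\E_s|w-w^*|,\qquad
\epsilon_\eta=\E_s\|\hat\eta(x)-\eta(x)\|_1,\qquad
\zeta=M\sqrt{\frac{\log(6|\cW|^3/\delta)}{2n}} .
\]
Then, with probability at least $1-\delta$,
\[
\E_s|\hat w-w^*|+|\hat\Delta-\Delta|\le C\,(\epsilon_{\cW}+\epsilon_\eta+\zeta)^\alpha ,
\]
where $C$ and $\alpha>0$ depend only on the logits, $\Omega$, $M$ and the templates.
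\end{theorem}

For example, consider $T$ successive shifts on unknown sets, whose factors obey given bounds on their size and their Lipschitz constants. The resulting weights have a uniform $\rho$-net $\cW$ with $\log|\cW|=O(\rho^{-m})$~\cite{KT}. Choosing $\rho=n^{-1/(m+2)}$ gives the error $O\big((n^{-1/(m+2)}+\epsilon_\eta)^\alpha\big)$ for fixed $\delta$. The finite-sample theorem of~\cite{CZZ} concerns a single shift of discrete features.

\section{Case Studies}

We evaluate the criterion for standard source models. For the necessity statements, the features are restricted to a bounded set, which does not change the log-odds.

\paragraph{Linear logits.}
The interactions of a pair are the singletons at which its log-odds has a nonzero slope. Let $k$ be the smallest number of nonzero slopes over all pairs. Then $\tau_m=\lceil k/m\rceil$, and all targets are identifiable exactly when $2Tm<k$. So the restriction to fewer than half of the features is unavoidable for linear models.

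\paragraph{Gaussian classes.}
A set $\{i,j\}$ with $i\ne j$ is an interaction exactly when the two precision matrices differ in entry $(i,j)$, and there are no larger interactions. One such entry for each pair of classes gives $\tau_1=\infty$. Any number of single-feature shifts is then identifiable.

If every two precision matrices differ in all off-diagonal entries, then for $m\ge2$ the number $\tau_m$ is the least number of $m$-sets needed to contain all pairs in $[d]$. In particular $\tau_m\ge d(d-1)/(m(m-1))$. For $d=100$ and $m=2$, all targets are identifiable exactly when $T\le2474$, whereas the restriction $2Tm<d$ allows only $T\le24$.

\paragraph{Kernel models and networks.}
Suppose that every log-odds is a constant plus a nonzero finite combination $g$ of Gaussian kernels. If $\partial_{v_1}\cdots\partial_{v_k}g\equiv0$, then the continuous Fourier transform of $g$ vanishes outside finitely many hyperplanes, which forces $g=0$. So every such source has $\tau_{d-1}=\infty$ and satisfies Corollary~\ref{cor:directions}. It identifies any finite number of shifts along unknown proper subspaces.

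For a regular network, one nonzero value of a mixed derivative in $m+1$ distinct features, for each pair of labels, certifies $\tau_m=\infty$.

\section{Conclusion}

For regular sources, identifiability under sparse joint shifts is governed by the cover number of the source log-odds. No feature needs to stay unshifted, and one sufficiently large interaction for each pair of labels protects against any number of shifts. Identification is H\"older stable, which makes performance estimation possible from finite samples. It remains open to find the best stability exponent for a given source and to design an efficient density matcher for compound shifts.

\appendix

\section{Limitation Discussion}

Theorem~\ref{thm:main} concerns continuous features and regular source posteriors. It does not cover purely discrete features, or a given source whose logits are a ReLU or softplus network. For those, the sufficient conditions of~\cite{CZZ,Tasche} remain available. Regularity restricts only the true source posterior, and the classifier $f$ under evaluation is arbitrary.

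The constants in Theorems~\ref{thm:stable} and~\ref{thm:sample} are not explicit and may deteriorate quickly with $d$ and $T$. Some dependence on the template is unavoidable, because step functions on boxes are $(\infty,1)$-SJS weights and are dense among all weights. We do not claim that~\eqref{eq:estimator} is minimax optimal or computationally efficient.

\section{Deferred Proofs}\label{app:proofs}

\subsection{Standard facts and elementary lemmas}

We use the following standard results.

\begin{enumerate}
\item[(F1)] \emph{Semialgebraic dimension} (\cite[Section~2.8]{BCR}, \cite[Chapter~4]{vdD}). Closures and semialgebraic images of semialgebraic sets are semialgebraic and have no larger dimension. If a semialgebraic map $W\to Z$ has all fibres of dimension at most $k$, then $\dim W\le\dim Z+k$. A semialgebraic subset of $\R^n$ has dimension less than $n$ if and only if some nonzero polynomial vanishes on it.

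\item[(F2)] \emph{{\L}ojasiewicz's inequality} (\cite[Corollary~2.6.7]{BCR}). Let $F$ and $Q$ be continuous semialgebraic functions on a compact semialgebraic set, with $Q=0$ wherever $F=0$. Then $|Q|^\kappa\le C|F|$ for some $C$ and some integer $\kappa\ge1$.

\item[(F3)] \emph{Sublevel sets.} Let $H\not\equiv0$ be real analytic on $\R^n$, and fix a cube. There are $C,\theta>0$ such that, for every $\sigma>0$, the part of the cube where $|H|\le\sigma$ has volume at most $C\sigma^\theta$. Indeed, after a linear change of coordinates, Weierstrass preparation writes $H$ near each zero as a nonvanishing function times a monic polynomial in one coordinate. A monic polynomial of degree $b$ has modulus at most $\sigma$ on a set of length at most $2b\sigma^{1/b}$. Fubini's theorem and compactness give the claim.

\item[(F4)] \emph{Lemma on the logarithmic derivative} (\cite[Chapters~2 and~3]{Hayman}). Write $\prox(r,u)=\frac1{2\pi}\int_0^{2\pi}\log^+|u(re^{i\vartheta})|\,d\vartheta$. If $u\not\equiv0$ is entire and $k\ge1$, then $\prox(r,u^{(k)}/u)=O(\log^+\prox(r,u)+\log r)$ as $r\to\infty$ outside a set of finite Lebesgue measure.
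\end{enumerate}

We also use that the complement of a closed countable subset of $\CC$ is connected and dense, and that a nonempty closed countable subset of $\CC$ has an isolated point.

\begin{lemma}\label{lem:closure}
Affine functions are regular. Regularity is preserved by sums, products and precomposition with linear maps. If $g$ is regular and $\sigma$ is meromorphic on $\CC$, and is finite and real on the range of $g$, then $\sigma\circ g$ is regular.
\end{lemma}

\begin{proof}
For sums and products, take the union of the exceptional sets. Linear maps send lines to lines or points. For the last claim, restrict $g$ to a line and extend it to $\CC\setminus E$. If this extension is constant, there is nothing to prove. Otherwise the preimage of the poles of $\sigma$ is countable, closed in $\CC\setminus E$ and disjoint from $\R$. Its union with $E$ is an exceptional set for $\sigma\circ g$.
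\end{proof}

The next lemma is the anchored decomposition (see~\cite{Kuo}).

\begin{lemma}\label{lem:anova}
Let $h$ be smooth on $\R^d$ and let $\cH$ be a nonempty list of subsets of $[d]$. Then $h=\sum_{I\in\cH}h_I(x_I)$ with smooth $h_I$ if and only if $\partial_Sh\equiv0$ for every $S$ contained in no member of $\cH$.
\end{lemma}

\begin{proof}
The forward direction is immediate. For the converse, let $E_j$ be the operator that sets $x_j=0$. Expanding $\prod_j\big(E_j+(\mathrm{id}-E_j)\big)$ gives
\[
h=\sum_{S\subseteq[d]}\ \prod_{j\in S}(\mathrm{id}-E_j)\prod_{j\notin S}E_j\,h .
\]
The term indexed by $S$ is the iterated integral of $\partial_Sh(\cdot,0_{S^c})$ from $0$ to $x_S$. It depends only on $x_S$, and it vanishes unless $S$ lies in a member of $\cH$.
\end{proof}

For a nonempty $S\subseteq[d]$ of size $k$ and an integer $N\ge1$, a \emph{grid} is specified by
\[
\omega=\big(z,(\omega_{j,a})_{j\in S,\,a\in[N]}\big)\in\R^{d-k}\times\R^{kN}.
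\]
It has $N^k$ points $x^i=x^i(\omega)$, indexed by $i\in[N]^S$. They are defined by $x^i_{S^c}=z$ and $x^i_j=\omega_{j,i_j}$ for $j\in S$. Let $\nu$ be the uniform probability measure on a cube $\Omega=[-R,R]^d$.

\begin{lemma}\label{lem:grid}
Let $B\subseteq\Omega$ be Borel and let the coordinates of $\omega$ be independent and uniform on $[-R,R]$. Then $\Pr(x^i\in B\text{ for all }i)\ge\nu(B)^{N^k}$.
\end{lemma}

\begin{proof}
Start with one copy of each coordinate, so that the probability is $\nu(B)$. Replace the coordinates in $S$, one at a time, by $N$ independent copies. Given all other variables, the new event is an intersection of $N$ independent copies of the previous event. By Jensen's inequality, its probability is at least the $N$-th power of the previous probability.
\end{proof}

\subsection{Borel's theorem for regular functions}

The following lemma is the only place where we need more than real analyticity. Its local step is Nevanlinna's classical proof of Borel's theorem, which we include for completeness.

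\begin{lemma}\label{lem:borel}
If finitely many regular functions on $\R^D$ have nonconstant pairwise differences, then their exponentials are linearly independent.
\end{lemma}

\begin{proof}
\emph{Local step.} Let $f_1,\dots,f_n$ be holomorphic on $\{|z|>R_0\}$, and let $u_j=\gamma_je^{f_j}$ with constants $\gamma_j\neq0$. Suppose that the $u_j$ are linearly independent and $\sum_ju_j=1$. We show that every $f_j$ is holomorphic at $\infty$.

By the Laurent expansion, $f_j=g_j+h_j$ with $g_j$ entire and $h_j$ holomorphic at $\infty$. Put
\[
\Lambda(r)=\sum_j\prox(r,e^{g_j}),\qquad \Sigma(r)=\log^+\Lambda(r)+\log r .
\]
The estimates below hold as $r\to\infty$ outside a set of finite measure. The function $h_j$ and each of its derivatives are bounded near $\infty$. Hence $\prox(r,u_j)=\prox(r,e^{g_j})+O(1)$. By Leibniz's rule and (F4), also $\prox(r,u_j^{(k)}/u_j)=O(\Sigma(r))$.

Differentiating $\sum_ju_j=1$ gives the linear system
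\[
\sum_{j=1}^n\frac{u_j^{(k)}}{u_j}\,u_j=\one\{k=0\},\qquad k=0,\dots,n-1 .
\]
Its determinant $V$ is the Wronskian of the $u_j$ divided by $\prod_ju_j$. So $V$ is holomorphic and $V\not\equiv0$. By Cramer's rule $u_j=V_j/V$, where $V$ and $V_j$ are polynomials in the ratios $u_l^{(k)}/u_l$. Therefore $\prox(r,V)$ and $\prox(r,V_j)$ are $O(\Sigma(r))$.

The mean of the subharmonic function $\log|V|$ over $|z|=r$ is a finite convex function of $\log r$, so it is at least $-O(\log r)$. This mean equals $\prox(r,V)-\prox(r,1/V)$. Thus $\prox(r,1/V)=O(\Sigma(r))$, and hence $\prox(r,u_j)=O(\Sigma(r))$. Summing over $j$ gives $\Lambda(r)=O(\log^+\Lambda(r)+\log r)$. It follows that $\Lambda(r)=O(\log r)$ along a sequence $r\to\infty$.

For $k\ge1$, the $k$-th Taylor coefficient $b_k$ of $g_j$ satisfies
\[
|b_k|\,r^k\le\frac1\pi\int_0^{2\pi}|\mathrm{Re}\,g_j(re^{i\vartheta})|\,d\vartheta=4\,\prox(r,e^{g_j})-2\,\mathrm{Re}\,g_j(0).
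\]
So $b_k=0$ and $g_j$ is constant, which proves the local step.

\emph{Global step.} Suppose the lemma fails. Restrict the functions to a line on which all pairwise differences remain nonconstant. Such a line exists because each difference takes its value at the origin only on a null set. Choose a minimal linearly dependent subfamily of the exponentials, and divide the relation by one of its terms. We obtain
\[
\sum_{j=1}^n\gamma_je^{f_j}=1,\qquad n\ge1,
\]
where the $f_j$ are nonconstant and the summands are linearly independent. The $f_j$ are holomorphic outside a common closed countable set $E$, and the relation holds there by the identity theorem.

Remove from $E$ every point near which all the $f_j$ extend holomorphically. The extensions are compatible because $\CC\setminus E$ is dense. The remaining set $E_0$ is closed and countable. If it is nonempty, it has an isolated point $z_0$. The local step, applied in the variable $1/(z-z_0)$, shows that all the $f_j$ extend to $z_0$, contrary to the definition of $E_0$. So the $f_j$ are entire. The local step at $\infty$ and Liouville's theorem now make them constant, a contradiction.
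\end{proof}

\subsection{The cancellation estimate}

Fix regular functions $q_1,\dots,q_L$, a template with list $\cH$, and a cube $\Omega=[-R,R]^d$. For an instance $c$ of the template, which may take either sign, and for $Y\subseteq[L]$, put
\[
D_Y(x)=\sum_{y\in Y}c(x,y)\,e^{q_y(x)} .
\]
Constants in this subsection may depend on the fixed objects, but never on the inner functions of $c$.

\begin{lemma}\label{lem:one}
Let $S\subseteq[d]$ be contained in no member of $\cH$, and let $Y\subseteq[L]$ be nonempty. Let $\cP$ be the partition of $Y$ in which $y$ and $y'$ share a block when $\partial_Sq_y\equiv\partial_Sq_{y'}$. There are $C,\gamma>0$ such that, for every instance $c$ and every $\rho\in(0,1]$, the set
\[
B=\Big\{x\in\Omega:\ |D_Y(x)|<\rho\max_{G\in\cP}|D_G(x)|\Big\}
\]
satisfies $\nu(B)\le C\rho^\gamma$.
\end{lemma}

\begin{proof}
If $\cP$ has one block, then $B$ is empty. Assume that it has at least two, and let $k=|S|\ge1$.

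\emph{Step 1: a normal form.}
The functions $\partial_Sq_y$, $y\in Y$, generate a nonzero, finitely generated, torsion-free abelian group. It is free of some rank $r\ge1$. Choose integer combinations $\varphi_1,\dots,\varphi_r$ of the $q_y$ such that $\partial_S\varphi_1,\dots,\partial_S\varphi_r$ is a basis. For $y\in G\in\cP$ we can then write
\[
q_y=\langle n_G,\varphi\rangle+h_y,\qquad \partial_Sh_y\equiv0,
\]
where the vectors $n_G\in\mathbb Z^r$ are distinct. Apply Lemma~\ref{lem:anova} to the list $([d]\setminus\{j\})_{j\in S}$. It gives $h_y=\sum_{j\in S}h_{y,j}$, where $h_{y,j}$ does not depend on $x_j$. Define
\[
\xi(x)=\big(e^{\varphi_l(x)}\big)_{l\le r},\qquad
v_G(x)=\sum_{y\in G}c(x,y)\prod_{j\in S}e^{h_{y,j}(x)} .
\]
In multi-index notation, $D_G=v_G\,\xi^{n_G}$. Choose $A>1$ with $\xi(\Omega)\subseteq[1/A,A]^r$.

List the scalar components of the inner functions of $c$, together with the functions $e^{h_{y,j}}$, as $\beta_1,\dots,\beta_P$. Then $v=(v_G)_{G\in\cP}$ equals $\Phi(\beta_1,\dots,\beta_P)$ for a fixed semialgebraic map $\Phi$. Since no member of $\cH$ contains $S$, each $\beta_p$ does not depend on some coordinate $j(p)\in S$. The number $P$ and the indices $j(p)$ can be chosen independently of the instance.

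For $x\in B$ we have $v(x)\ne0$, and
\begin{equation}\label{eq:small}
\Big|\sum_{G\in\cP}\frac{v_G(x)}{\|v(x)\|_\infty}\,\xi(x)^{n_G}\Big|\le A'\rho ,
\end{equation}
where $A'$ is the largest value of the monomials $\xi^{n_G}$ on $[1/A,A]^r$.

\emph{Step 2: the coefficients on a grid have few degrees of freedom.}
Take $N=P+1$. Consider the real arrays $(b_p(i))$, with $p\le P$ and $i\in[N]^S$, in which $b_p(i)$ does not depend on $i_{j(p)}$. They form a vector space of dimension $PN^{k-1}$. Among them, take those with $\Phi(b(i))\ne0$ for all $i$, and let $Z$ be the closure of the set of resulting tuples
\[
\big(\Phi(b(i))/\|\Phi(b(i))\|_\infty\big)_{i\in[N]^S}.
\]
By (F1), $Z$ is a compact semialgebraic set with
\[
\dim Z\le PN^{k-1}<N^k .
\]
Every $u=(u_i)_i\in Z$ has $\|u_i\|_\infty=1$ for all $i$. If a grid lies in $B$, then the array $b_p(i)=\beta_p(x^i)$ is of the kind just considered, so the normalized values of $v$ on the grid form a point of $Z$. In particular, if $Z$ is empty, then $\nu(B)=0$ by Lemma~\ref{lem:grid}. Assume from now on that it is nonempty.

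\emph{Step 3: eliminating the coefficients.}
On $Z\times[1/A,A]^{rN^k}$ define
\[
F(u,\Xi)=\max_{i\in[N]^S}\Big|\sum_{G\in\cP}u_{i,G}\,\Xi_i^{\,n_G}\Big|,\qquad \Xi=(\Xi_i)_i,\quad\Xi_i\in[1/A,A]^r .
\]
For fixed $u$, each sum is a nonzero Laurent polynomial in its own block of variables $\Xi_i$. The set of $\Xi$ with $F(u,\Xi)=0$ therefore has dimension at most $(r-1)N^k$. By (F1),
\[
\dim\{F=0\}\le\dim Z+(r-1)N^k<rN^k .
\]
Hence some nonzero polynomial $Q(\Xi)$ vanishes on the projection of $\{F=0\}$ to the $\Xi$ variables. By (F2), $|Q(\Xi)|^\kappa\le C_1F(u,\Xi)$ on the whole domain of $F$. Define
\[
H(\omega)=Q\big((\xi(x^i(\omega)))_{i\in[N]^S}\big).
\]
None of $H$, $\kappa$ and $C_1$ depends on the instance. By~\eqref{eq:small} and Step~2,
\begin{equation}\label{eq:H}
x^i(\omega)\in B\text{ for all }i\quad\Longrightarrow\quad|H(\omega)|^\kappa\le C_1A'\rho .
\end{equation}

\emph{Step 4: $H$ is not identically zero.}
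The monomial of $Q$ with exponent array $\mu=(\mu_{i,l})$ contributes a multiple of $e^{f_\mu(\omega)}$ to $H$, where
\[
f_\mu(\omega)=\sum_{i,l}\mu_{i,l}\,\varphi_l(x^i(\omega)).
\]
Each $f_\mu$ is regular by Lemma~\ref{lem:closure}. Let $\mu\ne\mu'$, and choose an index $i$ at which they differ. Differentiate $f_\mu-f_{\mu'}$ once in each variable $\omega_{j,i_j}$, $j\in S$. Every grid point other than $x^i$ omits one of these variables, so the result is
\[
\sum_{l=1}^r(\mu_{i,l}-\mu'_{i,l})\,(\partial_S\varphi_l)(x^i(\omega)).
\]
This is not identically zero, because the $\partial_S\varphi_l$ are independent over $\mathbb Z$ and $\omega\mapsto x^i(\omega)$ is onto $\R^d$. So $f_\mu-f_{\mu'}$ is nonconstant, and Lemma~\ref{lem:borel} gives $H\not\equiv0$.

\emph{Step 5: conclusion.}
Lemma~\ref{lem:grid}, implication~\eqref{eq:H} and (F3) give
\[
\nu(B)^{N^k}\le\Pr\big(|H(\omega)|^\kappa\le C_1A'\rho\big)\le C_2\,\rho^{\theta/\kappa}.
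\]
The lemma follows with $\gamma=\theta/(\kappa N^k)$.
\end{proof}

\begin{lemma}\label{lem:cancel}
There are $C,\gamma>0$ such that, for every instance $c$ and every $\rho\in(0,1]$,
\[
\mathrm{vol}\Big\{x\in\Omega:\ |D_{[L]}(x)|<\rho\max_Y|D_Y(x)|\Big\}\le C\rho^\gamma ,
\]
where $Y$ ranges over the $\cH$-classes. Consequently, for almost every $x\in\R^d$, if $D_{[L]}(x)=0$ then $D_Y(x)=0$ for every $\cH$-class $Y$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:one} at level $\rho'=\rho^{1/(L-1)}$ to each of the finitely many admissible pairs $(S,Y)$. The union of the exceptional sets has volume at most $C\rho^\gamma$ for suitable $C,\gamma>0$. Fix $x\in\Omega$ outside this union, and fix an $\cH$-class $Y^*$.

Start from $Y_0=[L]$. Suppose $Y_a\supsetneq Y^*$, and pick $y\in Y_a\setminus Y^*$ and $y^*\in Y^*$. Some interaction $S$ of $(y,y^*)$ lies in no member of $\cH$. All labels in $Y^*$ have the same derivative $\partial_Sq_{y^*}$. So the partition of $Y_a$ determined by $S$ has a block $Y_{a+1}$ that contains $Y^*$ and omits $y$. By the choice of $x$, we have $|D_{Y_a}(x)|\ge\rho'|D_{Y_{a+1}}(x)|$. After at most $L-1$ steps we reach $Y^*$, and hence $|D_{[L]}(x)|\ge\rho|D_{Y^*}(x)|$.

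For the last claim, let $\rho\to0$ and exhaust $\R^d$ by cubes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We prove (iii) and (iv) first.

(iii) Let $w_a$ be the weight of $p_a$. The difference $c=w^*-w_a$ is an instance of a template whose list $\cH$ is the concatenation of $\cI$ and $\cJ$. For every $Y\subseteq[L]$,
\begin{equation}\label{eq:DY}
\sum_{y\in Y}c(x,y)\,p_s(x,y)=\frac{p_s(x)}{\sum_{y}e^{q_y(x)}}\;D_Y(x).
\end{equation}
Since $p_t(x)=p_a(x)$, we have $D_{[L]}=0$ almost everywhere on $\{p_s(x)>0\}$. By Lemma~\ref{lem:cancel}, the same holds for $D_Y$ whenever $Y$ is an $\cH$-class. Now use~\eqref{eq:DY}.

(iv) By Lemma~\ref{lem:anova}, $q_y-q_{y'}=g+h$, where $g=\sum_jg_j(x_{I_j})$ and $h=\sum_jh_j(x_{J_j})$ have smooth summands. Therefore
\[
e^{-g(x)}p_s(x,y)=e^{h(x)}p_s(x,y').
\]
Starting from the source, reweight successively by $e^{-g_j(x_{I_j})}\one\{\text{label}=y\}$ and normalize after each step. The normalizing constants are positive and finite because the support is bounded. The $j$-th step is an SJS on $I_j$. The result $p_t$ has label $y$ almost surely and feature density proportional to $e^{-g}p_s(x,y)$. In the same way, the factors $e^{h_j(x_{J_j})}\one\{\text{label}=y'\}$ produce $p_a$ with label $y'$ and feature density proportional to $e^hp_s(x,y')$. The two feature densities are equal.

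(i) If $2T<\tau_m$, the $2T$ sets of two competing templates cover no pair of distinct labels. All classes are then singletons, and (iii) gives $p_a=p_t$. If $\tau_m\le2T$, split a cover into two lists of $T$ sets, padding with empty sets if needed, and apply (iv).

(ii) Suppose the stated condition holds, and let $p_a$ be a competitor. Every label $y$ with $p_t(y)>0$ forms a class by itself, so $p_a(x,y)=p_t(x,y)$ for these labels by (iii). They carry total mass one, and hence $p_a=p_t$.

Conversely, suppose that $p_t(y)>0$ and that all interactions of $(y,y')$ have size at most $m$, where $y'\ne y$. Lemma~\ref{lem:anova} gives $q_y-q_{y'}=\sum_{|I|=m}h_I(x_I)$. Set
\[
w_a(x,y)=0,\qquad w_a(x,y')=w^*(x,y')+w^*(x,y)\prod_{|I|=m}e^{h_I(x_I)},
\]
and let $w_a=w^*$ at all other labels. This is an $(\infty,m)$-SJS weight. It moves the mass $p_t(x,y)$ to the label $y'$ at each $x$. Thus $p_a(x)=p_t(x)$, while $p_a(y)=0<p_t(y)$.
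\end{proof}

\subsection{Proof of Corollary~\ref{cor:directions}}

\begin{proof}
Let $c$ be the difference of the two weights, and let $U_1,\dots,U_k$ be all the matrices that occur in them. Choose nonzero vectors $v_j\in\ker U_j$, and define the linear surjection
\[
\Pi:\R^d\times\R^k\to\R^d,\qquad \Pi(z,b)=z+\sum_jb_jv_j .
\]
The function $U_j\Pi(z,b)$ does not depend on $b_j$. So $c\circ\Pi$ is an instance of a template on $\R^{d+k}$, none of whose sets contains all the $b$-coordinates. The functions $q_y\circ\Pi$ are regular, and by hypothesis the $b$-coordinates form an interaction of every pair of distinct labels.

Let $B$ be the set of $x$ with $c(x,\cdot)\ne0$ and $\sum_yc(x,y)e^{q_y(x)}=0$. By Lemma~\ref{lem:cancel}, $\Pi^{-1}(B)$ is null. Hence $B$ is null, and~\eqref{eq:DY} finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}

\begin{proof}
(i) If $(I,J)$ covers $y\ne y'$, then $q_y-q_{y'}$ depends only on $x_{I\cup J}$, by Lemma~\ref{lem:anova}. For fixed $x_{I\cup J}$, the functions $p_s(x,y)$ and $p_s(x,y')$ are then proportional, so linear independence fails. The two classes also have the same conditional law given $x_{I\cup J}$, so the matrix of~\cite{Tasche} has two equal columns.

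(ii) If $I\cup J=[d]$, every log-odds depends only on $x_{I\cup J}$, and the same argument applies. The logits $q_y=y\,x_1\cdots x_d$ are regular, and $[d]$ is an interaction of every pair of distinct labels.

(iii) Let $x$ be uniform on $[0,1]^2$, with $q_1=\log(1+e^{x_1+x_2})$ and $q_2=0$. These logits are real analytic on $\R^2$, and $\{1,2\}$ is an interaction, so $\tau_1=\infty$. Consider
\[
\big(w(x,1),w(x,2)\big)=(e^{-x_1},\,1-e^{-x_1}),\qquad
\big(w'(x,1),w'(x,2)\big)=(0,\,1+e^{x_2}).
\]
Both are nonnegative on $[0,1]^2$, and $\sum_yw(x,y)e^{q_y}=1+e^{x_2}=\sum_yw'(x,y)e^{q_y}$. After division by their common normalizing constant, they give distinct $1$-SJS targets with the same feature density.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rough}}

\begin{proof}
Put $\pi(x)=x_1\cdots x_d$ and use grids with $S=[d]$. Define
\[
\xi_{i,y}(\lambda,\omega)=\exp\big(q_y(x^i)+\lambda_y\pi(x^i)\big),\qquad i\in[N]^d,\ y\in[L].
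\]
The functions $\pi(x^i(\omega))$ are distinct monomials in $\omega$. Their values are therefore linearly independent over $\mathbb Q$ for almost every $\omega$. Fix such an $\omega$. A nonzero rational polynomial in the $\xi_{i,y}$ is then a nontrivial combination of exponentials of distinct linear forms in $\lambda$, so it is nonzero for almost every $\lambda$. There are countably many such polynomials and countably many $N$. By Fubini's theorem, almost every $\lambda$ has the following property: for all $N$ and almost all $\omega$, the $LN^d$ numbers $\xi_{i,y}$ are algebraically independent over $\mathbb Q$. Fix such a $\lambda$.

Suppose that two distinct $(\infty,d-1)$-SJS targets have the same feature density. The difference $c$ of their weights is an instance of a template, with a map $\Psi$ and with $P$ scalar inner functions, each of which omits a coordinate. The set
\[
B=\Big\{x:\ c(x,\cdot)\ne0,\quad\sum_yc(x,y)\,e^{q_y(x)+\lambda_y\pi(x)}=0\Big\}
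\]
has positive measure in some cube. Describe the graphs of $\Psi_1,\dots,\Psi_L$ by finitely many polynomials, with $P_0$ coefficients in total, and take $N>P+P_0$. By Lemma~\ref{lem:grid}, there is a grid inside $B$ on which the $\xi_{i,y}$ are algebraically independent.

Let $\mathbb K\subset\R$ be the field generated by the $P_0$ coefficients and by the values of the inner functions on this grid. Its transcendence degree is at most $P_0+PN^{d-1}<N^d$.

Each $c(x^i,y)$ is algebraic over $\mathbb K$. To see this, substitute the inner values at $x^i$ into the polynomials that describe the graph of $\Psi_y$. We obtain univariate polynomials over $\mathbb K$. If $c(x^i,y)$ were transcendental over $\mathbb K$, each of them would be identically zero or nonzero at that number, and so would have constant sign near it. The graph of $\Psi_y$ would then contain a vertical segment, which is impossible.

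At each grid point, the relation defining $B$ thus expresses one of the $L$ numbers $\xi_{i,y}$ in terms of the others, over the algebraic closure of $\mathbb K$. The field generated by $\mathbb K$ and all the $\xi_{i,y}$ therefore has transcendence degree less than $N^d+(L-1)N^d=LN^d$. This contradicts algebraic independence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
Apply Lemma~\ref{lem:cancel} to $c=w-w'$. All classes are singletons. By~\eqref{eq:DY}, for every $\rho\in(0,1]$ there is a set $B\subseteq\Omega$ of volume at most $C_0\rho^\gamma$ outside which
\[
\sum_y|c(x,y)|\,p_s(x,y)\le\frac L\rho\,|p_w(x)-p_{w'}(x)| .
\]
On $B$, nonnegativity bounds the left side by $p_w+p_{w'}\le2M+|p_w-p_{w'}|$. Integrating gives
\[
\E_s|w-w'|\le L\varepsilon/\rho+2MC_0\rho^\gamma .
\]
For $0<\varepsilon\le1$, take $\rho=\varepsilon^{1/(1+\gamma)}$. For $\varepsilon>1$, take $\rho=1$. For $\varepsilon=0$, let $\rho\to0$. This proves the inequality with $\alpha=\gamma/(1+\gamma)$.

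For the last statement, let $x$ be uniform on $[-1,1]^2$, with $q_1=x_1^kx_2$ and $q_2=0$ for an integer $k\ge1$. Then $\tau_1=\infty$. For $0<b<1$, take $w\equiv1$ and
\[
w'(x,1)=1+\one\{|x_1|\le b\},\qquad w'(x,2)=1-\one\{|x_1|\le b\}.
\]
Since $\eta_1-\eta_2=\tanh(x_1^kx_2/2)$ is odd in $x_2$, the weight $w'$ is normalized. We have $\E_s|w-w'|=b$, whereas
\[
\varepsilon=\E_s\big[\one\{|x_1|\le b\}\,|\tanh(x_1^kx_2/2)|\big]\le b^{k+1}.
\]
Letting $b\to0$ forces $\alpha\le1/(k+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}

\begin{proof}
Consider the empirical averages of $w\one_{A_{u,v}}$ and $(w-1)\ell$ on the source, and of $\one_{A_{u,v}}$ on the target, for $u,v,w\in\cW$. There are at most $3|\cW|^3$ of them, and each averaged variable ranges over an interval of length at most $M$. By Hoeffding's inequality, with probability at least $1-\delta$ all of them are within $\zeta$ of their means. We work on this event.

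Let $w^\circ\in\cW$ attain $\epsilon_{\cW}$. Its objective value in~\eqref{eq:estimator} is at most $\epsilon_{\cW}+2\zeta$, and so is that of $\hat w$. Hence, for each set $A=A_{u,v}$,
\begin{equation}\label{eq:tests}
\big|\E_s[(\hat w-w^\circ)\one_A]\big|\le2\epsilon_{\cW}+6\zeta .
\end{equation}
Put $g(x)=\sum_y(\hat w-w^\circ)(x,y)\,\eta_y(x)$, and define $\hat g$ in the same way with $\hat\eta$ in place of $\eta$. Then
\[
\E_s|g-\hat g|\le M\epsilon_\eta,\qquad
\operatorname{sign}\hat g=\one_{A_{\hat w,w^\circ}}-\one_{A_{w^\circ,\hat w}},\qquad
|g|\le g\operatorname{sign}\hat g+2|g-\hat g| .
\]
Together with~\eqref{eq:tests}, these give
\[
\|p_{\hat w}-p_{w^\circ}\|_{L^1}=\E_s|g|\le4\epsilon_{\cW}+12\zeta+2M\epsilon_\eta .
\]
Write $\epsilon=\epsilon_{\cW}+\epsilon_\eta+\zeta$. Since $\|p_{w^\circ}-p_{w^*}\|_{L^1}\le\epsilon_{\cW}$, we obtain $\|p_{\hat w}-p_{w^*}\|_{L^1}\le12M\epsilon$.

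We have $p_{w^*}\le M^2$. Because $2T<\tau_m$, Theorem~\ref{thm:stable} applies to each of the finitely many pairs of templates. Take the largest constant and the smallest exponent among these pairs. If $\epsilon\le1$, we get $\E_s|\hat w-w^*|\le C'\epsilon^\alpha$. Also $|\hat\Delta-\Delta|\le\zeta+\E_s|\hat w-w^*|$ and $\zeta\le\epsilon^\alpha$, which proves the bound. If $\epsilon>1$, the bound holds with $C\ge3M$, because its left side is at most $3M$.
\end{proof}

\section{Additional Discussions}

\paragraph{Categorical features.}
Suppose that the data also contain features with finitely many values, and that the logits are regular in the continuous features for each of these values. Lemma~\ref{lem:cancel} applies to each value separately. If $2T<\tau_m$ for each value, identifiability therefore persists even when the weights depend on all the categorical features without restriction.

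\paragraph{Why the combining map is semialgebraic.}
The inner functions are unrestricted, but $\Psi$ cannot be. If $\Psi$ could also use the exponential function, then $a_j(x_j)=x_j$ would let it compute the odds of any two Gaussian classes. The construction in the proof of Theorem~\ref{thm:main}(ii) would then move all the mass of one label to another without changing the feature density.

\end{document}
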